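# Equalized Odds for Every Record and Every Threshold in Symmetric Record Matching Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching scores are usually calibrated to be fair for one named pair of groups. We study fairness for all groups of records at once. A symmetric randomized score is *record-fair* if, at every threshold, all individual records have the same false positive rate and the same false negative rate. We consider finite models in which the laws of matching and non-matching pairs are known, are symmetric, and have the same record marginal.

No record-fair score can beat the pointwise minimum of the records' own ROC curves. Suppose that duplicates are independent noisy copies of an entity and that non-matches are independent records. We prove that, for small $\delta$, one record-fair score comes within a factor $2+O(\sqrt\delta)$ of this bound at all operating points with error rates at most $\delta$. An absolute constant factor is possible on the whole curve. For general match laws, the worst-case factor is of order $1/\gamma$, where $\gamma$ measures the distance of the smallest eigenvalue from $-1$.

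For a single threshold and vanishing error rates, we determine the worst-case trade-off exactly. For noisy copies its balanced value is $3/2$, whereas serving all thresholds costs at least $e/(e-1)$.

We also give a sampling algorithm that makes a black-box score exactly record-fair. It needs a simulator of the noisy-copy model and bounds on the score's per-record error rates, and it loses a constant factor at low-error thresholds.

## 1. Introduction

Record matching decides whether two records describe the same entity. Most matchers output a score, and the user later chooses a threshold. Moslemi and Milani [1] therefore ask for scores that are fair at every threshold. For one binary attribute, they remove demographic parity bias by aligning two score distributions. For equalized odds they align within estimated labels, and their bound keeps a term proportional to the matcher's own error.

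Their experiments raise a further question. None of their benchmarks names a sensitive attribute, so the groups are slices of the data, such as one manufacturer, one venue or one genre. They find substantial bias on these slices. Repairing one slice says nothing about the next. Can one score be fair for every slice?

In ordinary classification it cannot. If every input can carry either label, a score with equalized odds for every set of inputs has the same distribution on all inputs, and is useless. Record matching is different because the score reads two records. It may be independent of each record separately and still reveal whether they match.

**Example 1.** A record with a common name attracts many false matches, and a record with a hard-to-spell name loses many true ones. We could give each record its own randomized rule, tuned to a common pair of error rates. But a pair would then receive two decisions, one from each of its records. Any way of reconciling them changes the error rates of both records, and hence the corrections needed for their neighbors.

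Our main theorem resolves all these conflicts together. Suppose that duplicates are independent noisy copies and non-matches are independent records. Suppose also that each record on its own could reach the false positive and false negative rates $(10^{-7},10^{-3})$, and also $(10^{-5},10^{-4})$. Then one symmetric score gives all records identical rates at every threshold, and it reaches both points within a factor $2.8$. ∎

For disjoint groups, Hardt, Price and Srebro [2] showed that equalized odds permits exactly the minimum of the groups' ROC curves. We prove an analogue in which each record is a group and each decision belongs to two groups. All results concern finite symmetric models with a common record marginal (Section 2.1).

**(1) One score for all records and thresholds.** Given the model, a linear program produces a record-fair score. In the setting of Example 1, it is within a factor $2+o(1)$ of the records' minimum ROC curve at low error rates. In general, the factor is divided by a spectral gap, which must be positive (Theorem 1). The score satisfies demographic parity, equalized odds and equal predictive values for every group of records.

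**(2) Exact calibration of a black box.** For noisy-copy models, a simulator and per-record error bounds suffice to make an accurate black-box score exactly record-fair, with a constant-factor loss. The number of score evaluations does not depend on the size of the record space (Theorem 2).

**(3) The exact price at one threshold.** Let non-matches be independent records, and let the match law have gap at least $\gamma$. At vanishing error rates, the optimal worst-case inflation factors $K_0,K_1$ of the two error rates satisfy
$$(K_0-1)(\gamma K_1-1)=\tfrac14 .$$
Without a gap, no finite factors suffice (Theorem 3).

**(4) A price for threshold independence.** In noisy-copy models, serving all thresholds can require a factor $e/(e-1)$. This exceeds the factor $3/2$ for one threshold (Theorem 4).

We use more information than [1], which needs only unlabeled scores and group membership. We also measure loss by error rates rather than by distance from the original score.

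Sections 2 and 3 give the model and the problem. Sections 4 and 5 present the two algorithms, and Section 6 contains the lower bounds. Sections 7 and 8 discuss related and future work.

## 2. Preliminaries

### 2.1. Record Matching

Let $\mathcal R$ be a finite set of possible records. A *model* consists of two symmetric probability distributions $P_0,P_1$ on $\mathcal R^2$ with the same marginal $\mu>0$. A pair $(X,X')$ with label $Y=y$ has law $P_y$, and $y=1$ means a match. The common marginal says that one record alone carries no information about the label. Write
$$p_y(x'\mid x)=\frac{P_y(x,x')}{\mu(x)},\qquad P_y^x[h]=\sum_{x'}p_y(x'\mid x)\,h(x,x').$$
Where $P_0>0$, the likelihood ratio is $L=P_1/P_0$.

A *noisy-copy law* has the form $\sum_z\pi_z\,N_z\otimes N_z$. It draws an entity $z$ and then two independent records from $N_z$. This is the usual generative description of duplicates [4, 5]. The main case below has a noisy-copy law $P_1$ and $P_0=\mu\otimes\mu$. The latter is itself a noisy-copy law with one component.

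### 2.2. Fairness Measures in Record Matching

A *score* assigns to each unordered pair a random value $s(x,x')\in[0,1]$. The error rates of record $x$ are
$$\mathrm{FPR}_x(\theta)=\Pr(s\ge\theta\mid X=x,Y=0),\qquad \mathrm{FNR}_x(\theta)=\Pr(s<\theta\mid X=x,Y=1).$$
The rates of a group $G\subseteq\mathcal R$ are obtained by conditioning on $X\in G$. A score *attains* $(\alpha,\beta)$ if some threshold gives $\mathrm{FPR}_x\le\alpha$ and $\mathrm{FNR}_x\le\beta$ for every $x$.

In [1], a pair is assigned to the minority if either of its records belongs to it. That convention cannot usefully be imposed for all groups. When $P_0=\mu\otimes\mu$, the majorities $\{x\}$ and $\{x,x'\}$ already force all pairs to have the same score distribution. Remark 2 shows how to satisfy it for a designated attribute in addition to our requirement.

### 2.3. The Spectral Gap

The Markov matrix $p_y$ is reversible, so its eigenvalues are real. Define
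$$\gamma_y=\min\{1,\,1+\lambda_{\min}(p_y)\},\qquad \gamma=\min\{\gamma_0,\gamma_1\}.$$
For every $v:\mathcal R\to\mathbb R$ we then have
$$\sum_{x,x'}P_y(x,x')v(x)v(x')\ \ge\ -(1-\gamma_y)\sum_x\mu(x)v(x)^2. \tag{1}$$
For a noisy-copy law, the left side is an average of squares, so $\gamma_y=1$. If matches always join two disjoint classes of records, then $\gamma_1=0$.

## 3. Problem Definition

**Definition 1 (Record-fair score).** A score is *record-fair* if, for each $y$, its law given $X=x$ and $Y=y$ does not depend on $x$.

Since $X$ is independent of $Y$, this says that $(s,Y)$ is independent of $X$. By symmetry, it is also independent of $X'$. Every group of records therefore has the same positive rate, error rates and predictive values at every threshold. There is no conflict with the impossibility theorem of [3], because all groups have the same base rate.

**Definition 2 (Individually feasible points).** Let $\mathcal F$ be the set of $(\alpha,\beta)\in[0,1]^2$ such that each record $x$ has its own rule $h_x:\mathcal R\to[0,1]$ with
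$$P_0^x[h_x]\le\alpha,\qquad P_1^x[1-h_x]\le\beta .$$
Put $\mathcal F_\delta=\mathcal F\cap[0,\delta]^2$.

The rules $h_x$ need not agree on shared pairs, and their rates need not be equal. The boundary of $\mathcal F$ corresponds to the minimum of the records' optimal ROC curves. By the Neyman–Pearson lemma, $\mathcal F$ is a convex polygon with $O(|\mathcal R|^2)$ sides.

No score attains a point of $[0,1]^2$ outside $\mathcal F$. Our problem is to find one record-fair score that attains all points of $\mathcal F$ up to a small factor.

For $\lambda>0$, define
$$\rho_x(\lambda)=\sum_{x'}\min\{p_1(x'\mid x),\ \lambda p_0(x'\mid x)\}.$$
Since $\min\{p_1,\lambda p_0\}\le p_1(1-h_x)+\lambda p_0h_x$, we have
$$\rho_x(\lambda)\le\beta+\lambda\alpha\qquad\text{for all }(\alpha,\beta)\in\mathcal F. \tag{2}$$

## 4. Score Calibration for Every Record

### 4.1. The RecordCalib Algorithm

A *level assignment* is a tuple $k=(k_0,\dots,k_J)$, with $J\ge1$, of symmetric nonnegative functions on $\mathcal R^2$ that sum to one. Its score draws level $j$ with probability $k_j(x,x')$ and returns $(j+U)/(J+1)$, where $U$ is uniform on $[0,1)$.

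Given nonnegative numbers $f_1,\dots,f_J$ and $g_0,\dots,g_{J-1}$, call $k$ *$(f,g)$-bounded* if, for every $x$,
$$P_0^x[k_j]\le f_j\quad(j>0),\qquad P_1^x[k_j]\le g_j\quad(j<J).$$
Call it *$(f,g)$-exact* if all these are equalities. An exact assignment gives a record-fair score, since each label's one unconstrained level takes the remaining probability. That score attains every point on the polygonal line through
$$\Big(\sum_{j\ge i}f_j,\ \sum_{j<i}g_j\Big),\qquad i=1,\dots,J. \tag{3}$$

Fix $0<\eta\le\frac12$ and put $\Delta=\gamma\eta^2/12$. With the convention $f_0=g_J=0$, define
$$w_j=\frac{f_j+g_j}{2\Delta},\qquad
\hat f_j=\frac{f_j+\eta w_jf_J}{\gamma_0(1-\eta)}\ \ (j>0),\qquad
\hat g_j=\frac{g_j+\eta w_jg_0}{\gamma_1(1-\eta)}\ \ (j<J). \tag{4}$$

> **Algorithm 1: RecordCalib$(P_0,P_1,\eta)$**
>
> 1. Put $\delta=\Delta/2$. If $\mathcal F_\delta$ is empty, return the score $U$.
> 2. List the Pareto-minimal vertices $(\alpha_1,\beta_1),\dots,(\alpha_J,\beta_J)$ of $\mathcal F_\delta$, with $\alpha_j$ decreasing and $\beta_j$ increasing.
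> 3. Set $g_0=2\beta_1$ and $f_J=2\alpha_J$. For $0<j<J$, set $f_j=2(\alpha_j-\alpha_{j+1})$ and $g_j=2(\beta_{j+1}-\beta_j)$.
> 4. Find an $(\hat f,\hat g)$-exact level assignment and return its score.

Step 4 is a linear feasibility problem of size polynomial in $|\mathcal R|$. We must show that it always has a solution.

### 4.2. Theoretical Analysis of RecordCalib

**Theorem 1.** *Consider a model with $\gamma>0$. Let $0<\eta\le\frac12$, and put*
$$\delta=\frac{\gamma\eta^2}{24},\qquad K=\frac{2(1+\eta)}{1-\eta}.$$
*Algorithm 1 returns a record-fair score that attains*
$$\big(K\alpha/\gamma_0,\ K\beta/\gamma_1\big)\qquad\text{for every }(\alpha,\beta)\in\mathcal F_\delta .$$
*For $\eta=\frac12$, it attains $(96\alpha/\gamma,\,96\beta/\gamma)$ for every $(\alpha,\beta)\in\mathcal F$.*

The proof has three steps. Lemma 1 places all pairs in levels without overloading any record, which costs the factor $2$. Lemma 2 adds prescribed amounts of mass to all records, which costs the factor $1/\gamma_y$. Lemma 3 makes these additions for both labels together.

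**Lemma 1 (Placing the pairs).** *Suppose that, for every $x$ and every $\lambda>0$,*
$$g_0+\lambda f_J+\sum_{0<j<J}\min\{g_j,\lambda f_j\}\ \ge\ 2\rho_x(\lambda). \tag{5}$$
*Then an $(f,g)$-bounded level assignment exists.*

*Proof.* We construct a stable fractional allocation, in the spirit of Scarf's lemma [7] and Galvin's edge-coloring argument [8].

Put pairs with $P_1=0$ in level $0$. Put the remaining pairs with $P_0=0$ in level $J$. These pairs use no constrained capacity. Order all other unordered pairs $e$, including loops, by increasing $L(e)$, breaking ties arbitrarily. For $e=\{x,x'\}$, write $p_y^x(e)=p_y(x'\mid x)$.

Impose the following constraints on variables $k_j(e)\in[0,1]$. Each constraint ranks its variables.

- **(a)** $\sum_jk_j(e)\le1$ for each $e$, with smaller $j$ ranked first.
- **(b)** $\sum_{e\ni x}p_0^x(e)k_j(e)\le f_j$ for each $x$ and $j>0$, with larger $e$ ranked first.
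- **(c)** $\sum_{e\ni x}p_1^x(e)k_j(e)\le g_j$ for each $x$ and $j<J$, with smaller $e$ ranked first.

The *room* of a variable in a constraint is the capacity left by the variables ranked ahead of it, divided by its coefficient. Replace each variable by the positive part of its smallest room. By (a), this is a continuous map of the unit cube to itself. Take a fixed point, which exists by Brouwer's theorem.

Every constraint holds at the fixed point, as one sees from its last-ranked positive variable. All rooms are therefore nonnegative, and each variable equals its smallest room. Thus each variable, together with those ranked ahead of it, exhausts some constraint.

Suppose that $\sum_jk_j(e)<1$ for some $e=\{x,x'\}$. For each $j$, choose a constraint exhausted in this way by $k_j(e)$. It has type (b) or (c). Let $F_x$ and $G_x$ be the disjoint sets of levels whose chosen constraints belong to $x$ and have types (b) and (c), respectively. Put $\lambda=L(e)$, so that $\lambda p_0^x(e)=p_1^x(e)>0$. Then
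$$\lambda\sum_{j\in F_x}f_j+\sum_{j\in G_x}g_j
\le\sum_{e'\ni x,\ e'>e}\lambda p_0^x(e')+\sum_{e'\ni x,\ e'<e}p_1^x(e')+p_1^x(e)\sum_jk_j(e)
<\rho_x(\lambda).$$
The last step uses $L(e')\ge\lambda$ for $e'>e$ and $L(e')\le\lambda$ for $e'<e$.

Add this inequality over the one or two endpoints of $e$. Every level appears once on the left. Level $0$ contributes $g_0$, and level $J$ contributes $\lambda f_J$. Hence the left side of (5) is less than $2\max\{\rho_x(\lambda),\rho_{x'}(\lambda)\}$, a contradiction. ∎

The next lemma is a fractional factor theorem. Its proof checks a cut condition of the type introduced by Tutte [9].

**Lemma 2 (Prescribed degrees).** *Fix $y$ with $\gamma_y>0$. Put $a=1-\gamma_y(1-\eta)$ and $C=(1+\eta)^2/\eta$. Let $H:\mathcal R^2\to[0,1]$ be symmetric, with $P_y^x[1-H]\le\eta\gamma_y/2$ for all $x$. For every $d:\mathcal R\to[a,1]$, there is a symmetric $u$ with $0\le u\le CH$ and $P_y^x[u]=d(x)$ for all $x$.*

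*Proof.* The attainable vectors $(P_y^x[u])_x$ form a compact convex set. By separation, it suffices to show for every $\varphi:\mathcal R\to\mathbb R$ that
$$\sum_x\mu(x)d(x)\varphi(x)\le\frac C2\sum_{x,x'}P_y(x,x')H(x,x')\,\big(\varphi(x)+\varphi(x')\big)_+ .$$
For $z>0$, let $S_z=\{\varphi>z\}$ and $T_z=\{\varphi<-z\}$. Then $\varphi=\int_0^\infty(\mathbf 1_{S_z}-\mathbf 1_{T_z})\,dz$, and
$$\big(\varphi(x)+\varphi(x')\big)_+=\int_0^\infty\big(\mathbf 1\{x\in S_z,\,x'\notin T_z\}+\mathbf 1\{x'\in S_z,\,x\notin T_z\}\big)\,dz .$$
It is therefore enough to prove, for disjoint $S$ and $T$, that
$$\mu(S)-a\mu(T)\le C\sum_{x\in S,\ x'\notin T}P_y(x,x')H(x,x'). \tag{6}$$
We may assume that $S\ne\emptyset$ and $\tau:=\mu(T)/\mu(S)<1/a$. Put $t=1-\gamma_y$ and $m=P_y(S\times T)$.

If $T\ne\emptyset$, apply (1) to $v=\mathbf 1_S/\mu(S)-\mathbf 1_T/\mu(T)$. Write $B=1/\mu(S)+1/\mu(T)$. Since $P_y(S\times S)\le\mu(S)-m$ and $P_y(T\times T)\le\mu(T)-m$, we obtain $B-mB^2\ge-tB$. Thus
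$$m\le\mu(S)\,\frac{(1+t)\tau}{1+\tau},$$
which also holds if $T=\emptyset$. The sum in (6) is consequently at least $\mu(S)\big(\psi(\tau)-\eta\gamma_y/2\big)$, where
$$\psi(\tau)=\frac{1+t}{1+\tau}-t .$$
This convex function lies above its tangent at $1/a$. Using $a-t=\eta\gamma_y$ and $\eta\le a\le1$, we get
$$\psi(\tau)\ge\frac{a-t}{1+a}+\frac{(1+t)a}{(1+a)^2}(1-a\tau)\ge\frac{\eta\gamma_y}2+\frac{1-a\tau}{C}.$$
This proves (6). ∎

**Lemma 3 (From bounds to equalities).** *Suppose that $\gamma>0$, that $k$ is $(f,g)$-bounded, and that $\sum_jf_j$ and $\sum_jg_j$ are at most $\Delta=\gamma\eta^2/12$. Then an $(\hat f,\hat g)$-exact level assignment exists. Moreover, for $1\le i\le J$,*
$$\sum_{j\ge i}\hat f_j\le\frac{1+\eta}{\gamma_0(1-\eta)}\sum_{j\ge i}f_j,\qquad
\sum_{j<i}\hat g_j\le\frac{1+\eta}{\gamma_1(1-\eta)}\sum_{j<i}g_j. \tag{7}$$

*Proof.* We have $\sum_jw_j\le1$, which gives (7). Also $(1+\eta)^2(2+\eta)/(1-\eta)<12$ for $\eta\le\frac12$. With $C$ as in Lemma 2, it follows that
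$$C\hat f_j,\ C\hat g_j\ \le\ \frac{C(2+\eta)\Delta w_j}{\gamma(1-\eta)}\ \le\ \eta w_j. \tag{8}$$

We move mass $u_j$ from level $J$ to level $j<J$, and mass $v_j$ from level $0$ to level $j>0$. Let $\mathcal D$ be the compact convex set of all such symmetric families with
$$0\le u_j\le\eta w_jk_J,\qquad 0\le v_j\le\eta w_jk_0 .$$
Each $(u,v)\in\mathcal D$ defines a level assignment
$$\hat k_0=k_0+u_0-\sum_{j>0}v_j,\qquad \hat k_J=k_J+v_J-\sum_{j<J}u_j,\qquad \hat k_j=k_j+u_j+v_j\quad(0<j<J).$$
Let $\Phi(u,v)$ consist of the $(u',v')\in\mathcal D$ such that, for all $x$,
$$P_1^x[u'_j]=\hat g_j-P_1^x[\hat k_j-u_j]\quad(j<J),\qquad
P_0^x[v'_j]=\hat f_j-P_0^x[\hat k_j-v_j]\quad(j>0).$$

We check that $\Phi(u,v)$ is nonempty. For $j<J$,
$$0\le P_1^x[\hat k_j-u_j]\le g_j+\eta w_jg_0=\gamma_1(1-\eta)\hat g_j .$$
So the required value of $P_1^x[u_j']$ lies in $[a\hat g_j,\hat g_j]$, with $a$ as in Lemma 2 for $y=1$. In addition, $P_1^x[1-k_J]\le\Delta\le\eta\gamma_1/2$. Lemma 2 with $H=k_J$, scaled by $\hat g_j$, supplies $u_j'\le C\hat g_jk_J$. By (8), this is within the permitted range. The same argument with $y=0$ and $H=k_0$ supplies $v_j'$.

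The map $\Phi$ has convex values and a closed graph. By Kakutani's theorem, some $(u,v)$ belongs to $\Phi(u,v)$. The corresponding $\hat k$ is $(\hat f,\hat g)$-exact. ∎

*Proof of Theorem 1.* Suppose that $\mathcal F_\delta\ne\emptyset$, and take $f,g$ from Step 3. Their partial sums (3) are $(2\alpha_i,2\beta_i)$, so both totals are at most $2\delta=\Delta$.

By convexity, $g_j/f_j$ increases with $j$ for $0<j<J$. For each $\lambda$, the left side of (5) therefore equals $2(\beta_i+\lambda\alpha_i)$ for some $i$. Thus (2) implies (5).

Lemmas 1 and 3 now show that Step 4 is feasible. Every point of $\mathcal F_\delta$ is coordinatewise at least some point on the polygonal line through the $(\alpha_i,\beta_i)$. So (3) and (7) give the first claim.

For $\eta=\frac12$ we have $K=6$ and $\delta=\gamma/96$. If $(\alpha,\beta)\in\mathcal F\setminus\mathcal F_\delta$, one coordinate of $(96\alpha/\gamma,96\beta/\gamma)$ exceeds $1$. Threshold $0$ or threshold $1$ then attains that point. ∎

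**Remark 1 (Very hard records).** A few unmatchable records can make $\mathcal F$ small. If Definitions 1 and 2, and the meaning of "attains", are restricted to $x\in\mathcal R_0\subseteq\mathcal R$, then Theorem 1 still holds for $\mathcal R_0$. Drop the constraints of the other records throughout, and take $\varphi=0$ outside $\mathcal R_0$ in Lemma 2.

**Remark 2 (A designated attribute).** Let $P_0=\mu\otimes\mu$, and suppose that matching records always agree on an attribute $A$. Let $\mu_b$ be $\mu$ conditioned on $A=b$. Apply Theorem 1 with $P_0$ replaced by the noisy-copy law $\sum_b\mu(A=b)\,\mu_b\otimes\mu_b$, which also determines $\mathcal F$. On pairs that disagree on $A$, draw the score independently from the common non-match distribution.

In the original model, this score is record-fair with the same error rates. Given $Y$, it is also independent of $(A(X),A(X'))$. Its equalized odds bias in the sense of [1] is therefore zero.

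## 5. Score Calibration by Simulation

The record space is usually too large to enumerate. In this section, both $P_0$ and $P_1$ are noisy-copy laws, and we access them only through a *simulator*. Given a label $y$ and one or two records, the simulator samples their entity from its posterior under $P_y$ and returns a fresh copy. For an unordered pair of probability zero, it may return any record.

We use two consequences of this definition. Given $x$, the simulator draws a partner from $p_y(\cdot\mid x)$. If it draws $X''$ from a pair $(X,X')\sim P_y$, then
$$(X,X'')\sim P_y. \tag{9}$$

We also use Huber's linear Bernoulli factory [6, Theorem 1, with $\epsilon=1/2$]. Given $M>1$ and independent flips of a coin with unknown mean $p\le1/(2M)$, it returns a bit of mean exactly $Mp$. Its number of flips is a stopping time of mean at most $19M$. We denote it by $\mathrm{Amplify}(M,\cdot)$.

### 5.1. The SimCalib Algorithm

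The input is a symmetric function $Z:\mathcal R^2\to\{0,\dots,J\}$, such as a binned black-box score. We are given positive $f,g$ such that the assignment $k_j=\mathbf 1\{Z=j\}$ is $(f,g)$-bounded, with both totals at most $\Delta:=1/400$. Define $w_j$ by (4) with this value of $\Delta$.

To treat the two labels together, put $o_0=0$, $o_1=J$, $b_{0,j}=f_j$ and $b_{1,j}=g_j$. A *move* is a pair $(y,j)$ with $j\ne o_y$. It transfers a record pair from level $o_y$ to level $j$. For each of the $2J$ moves, set
$$c_{y,j}=4b_{y,j}+\tfrac23\,w_j\,b_{y,o_{1-y}} .$$
Then
$$3c_{y,j}\le26\Delta w_j\le w_j/6,\qquad\text{and so}\qquad\sum_{y,j}3c_{y,j}\le\tfrac13. \tag{10}$$

> **Algorithm 2: SimCalib$(x,x')$.** Return $(\mathrm{Level}(x,x')+U)/(J+1)$.
>
> **Level$(x,x')$.** Select at most one move, choosing $(y,j)$ with probability $3c_{y,j}$. If a move $(y,j)$ is selected and $Z(x,x')=o_y$, call $\mathrm{Fire}_{y,j}(x,x')$, and return $j$ if the result is $1$. In all other cases return $Z(x,x')$.
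>
> **Fire$_{y,j}(x,x')$.** Draw a third record $x''$ with label $y$. Choose one of the following uniformly, then evaluate and return it:
> $$1-\mathrm{Coin}_{y,j}(x),\qquad 1-\mathrm{Coin}_{y,j}(x'),\qquad \mathrm{Coin}_{y,j}(x'').$$
>
> **Coin$_{y,j}(x)$.** With probability $\frac12$, return $\mathrm{Amplify}(2/c_{y,j},\mathsf A)$. Otherwise return $1-\mathrm{Amplify}(6,\mathsf B)$.
>
> **One flip of $\mathsf A$ or $\mathsf B$.** Draw a fresh $x'\sim p_y(\cdot\mid x)$, and return $0$ if $Z(x,x')=o_y$. Otherwise, $\mathsf A$ returns $\mathbf 1\{\mathrm{Level}(x,x')=j\}$ and $\mathsf B$ returns $\mathrm{Fire}_{y,j}(x,x')$. Within $\mathsf A$, skip the call to Fire if its result cannot affect the answer.

A record that already has much mass in level $j$ has a coin of large mean, so it receives fewer transfers to that level. The third record cancels, on average, the effect of its partner's coin.

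### 5.2. Theoretical Analysis of SimCalib

**Theorem 2.** *Let $P_0,P_1$ be noisy-copy laws with a simulator, and let $Z$ be $(f,g)$-bounded with positive bounds whose totals are at most $1/400$. On every query pair, Algorithm 2 terminates almost surely and makes $O(J)$ expected calls to $Z$ and to the simulator. Its score is exactly record-fair and attains*
$$\Big(7\sum_{j\ge i}f_j,\ 7\sum_{j<i}g_j\Big),\qquad i=1,\dots,J .$$

*Proof.* *The factories are applicable.* A flip of $\mathsf A$ returns $1$ only if $Z=j$, or if $Z=o_{1-y}$ and the move $(1-y,j)$ is selected. A flip of $\mathsf B$ returns $1$ only if $Z\ne o_y$. By (10), their means $A(x)$ and $B(x)$ satisfy
$$A(x)\le b_{y,j}+\frac{w_j}6\,b_{y,o_{1-y}}=\frac{c_{y,j}}4,\qquad B(x)\le\Delta .$$
These bounds hold whatever the nested calls return, and they meet the requirements of both factories.

*Termination and cost.* Temporarily give Coin a depth budget $D$. It returns $0$ if $D=0$, and otherwise passes budget $D-1$ to nested calls. Let $n^D_{y,j}$ be the largest expected total number of flips made by $\mathrm{Coin}_{y,j}(x)$ over all $x$, including nested flips.

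A flip of $\mathsf B$ calls $\mathrm{Coin}_{y,j}$ with probability at most $\Delta$. A flip of $\mathsf A$ can call only coins of label $1-y$. It calls $\mathrm{Coin}_{1-y,i}$ with probability at most $3\Delta c_{1-y,i}$, and only when $j\in\{i,o_{1-y}\}$. Wald's identity gives
$$n^{D+1}_{y,j}\le\frac{19}{c_{y,j}}\Big(1+3\Delta\sum_{i:\ j\in\{i,o_{1-y}\}}c_{1-y,i}\,n^D_{1-y,i}\Big)+57\big(1+\Delta n^D_{y,j}\big).$$
Put $W_D=\sum_{y,j}c_{y,j}n^D_{y,j}$. Each move appears in at most two of the inner sums, so
$$W_{D+1}\le38J+7+171\Delta W_D\le45J+W_D/2 .$$
Since $W_0=0$, we get $W_D\le90J$. Thus Level makes at most $270J$ expected flips, for every $D$.

A run that reaches budget $0$ has started at least $D$ flips. By Markov's inequality, the probability of this tends to zero as $D\to\infty$. Until that event, the truncated and untruncated runs coincide. Hence the untruncated procedures terminate almost surely, and Fatou's lemma preserves the cost bound. Each flip uses $O(1)$ calls apart from its nested flips.

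*Fairness and error rates.* Fix a move $(y,j)$ and write $c=c_{y,j}$. The mean of $\mathrm{Coin}_{y,j}(x)$ is
$$p(x)=A(x)/c+\tfrac12-3B(x).$$
Given $X=x$ and $Y=y$, the records $X'$ and $X''$ have the same law by (9). So $\mathrm{Fire}_{y,j}(X,X')$ has conditional mean $(2-p(x))/3$. The part of this mean coming from $Z\ne o_y$ is $B(x)$. Therefore
$$\Pr(\mathrm{Level}=j\mid X=x,Y=y)=A(x)+3c\Big(\frac{2-p(x)}3-B(x)\Big)=\frac{3c}2=6b_{y,j}+w_jb_{y,o_{1-y}} .$$
This does not depend on $x$, so the score is record-fair. Summing as in (3) and using $\sum_jw_j\le1$ gives the factor $7$. ∎

**Corollary 1.** *In the same model, let $s$ be a deterministic symmetric black-box score. Suppose we know a nonincreasing bound $\alpha(\theta)$ on all its rates $\mathrm{FPR}_x(\theta)$, and a nondecreasing bound $\beta(\theta)$ on all its rates $\mathrm{FNR}_x(\theta)$. Fix $0<\varepsilon\le1/1600$. Then one record-fair score attains $(28\alpha(\theta),28\beta(\theta))$ for every $\theta$ at which both bounds lie in $[\varepsilon,1/1600]$. It uses $O(\log(1/\varepsilon))$ expected score and simulator calls per pair.*

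*Proof.* We may assume that such thresholds exist. Round both bounds up to powers of two, and keep the Pareto-minimal rounded points $(\alpha_j,\beta_j)$. There are $J\le\log_2(1/\varepsilon)$ of them, represented by thresholds $\theta_1<\dots<\theta_J$. From one point to the next, $\alpha_j$ at least halves and $\beta_j$ at least doubles.

Let $Z$ count the thresholds $\theta_j\le s$. It is bounded by $f_j=\alpha_j$ and $g_j=\beta_{j+1}$. The partial sums (3) are at most $(2\alpha_i,2\beta_i)$, and hence at most $1/400$. Apply Theorem 2. ∎

Exactness refers to the simulated model. If each true conditional law is within total variation distance $\xi$ of the simulated $p_y(\cdot\mid x)$, then the true rates of any two records differ by at most $2\xi$ at every threshold.

## 6. Limits of Record-Fair Calibration

In this section, fix $\gamma\in(0,1]$ and consider all models with $P_0=\mu\otimes\mu$ and $\gamma_1\ge\gamma$. Call $(K_0,K_1)$ *achievable at one threshold* if the following holds for some $\delta>0$: in each such model, for each $(\alpha,\beta)\in\mathcal F_\delta$, some record-fair score attains $(K_0\alpha,K_1\beta)$.

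Call $(K_0,K_1)$ *achievable at all thresholds* if the score can be chosen independently of $(\alpha,\beta)$. By Theorem 1, this holds whenever $K_0>2$ and $K_1>2/\gamma$.

### 6.1. One Threshold

**Theorem 3.** *The pair $(K_0,K_1)$ is achievable at one threshold if*
$$K_0>1\quad\text{and}\quad(K_0-1)(\gamma K_1-1)>\tfrac14,$$
*and only if $K_0>1$ and $(K_0-1)(\gamma K_1-1)\ge\frac14$. For $\gamma=1$, necessity already holds for noisy-copy models.*

*If no gap is assumed, there are models in which $\mathcal F$ contains points arbitrarily close to $(0,0)$, but every record-fair score has $\mathrm{FPR}+\mathrm{FNR}\ge\frac13$ at every threshold.*

*Proof.* *Sufficiency.* Choose $c>0$ with $1+c<K_0$ and $1+1/(4c)<\gamma K_1$. Let $(\alpha,\beta)\in\mathcal F$ have individual rules $h_x$. If $\alpha,\beta>0$, define the symmetric rule
$$h=\min\{1,\ c\alpha L/\beta\},$$
with $h=1$ where $P_0=0$. We have $P_0h\le(c\alpha/\beta)P_1$ and $P_1(1-h)\le\beta P_0/(4c\alpha)$. Hence
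$$P_0^x[h]\le P_0^x[h_x]+P_0^x[(1-h_x)h]\le(1+c)\alpha,$$
$$P_1^x[1-h]\le P_1^x[1-h_x]+P_1^x[h_x(1-h)]\le\Big(1+\frac1{4c}\Big)\beta .$$
The same final bounds hold with $h=\mathbf 1\{P_0=0\}$ if $\alpha=0$, and with $h=\mathbf 1\{P_1>0\}$ if $\beta=0$. Apply Lemma 3 to $k=(1-h,h)$, taking first $\eta$ and then $\delta$ sufficiently small.

*The hard models.* Fix $\ell>0$ and let the integer $m$ tend to infinity. Put
$$\varepsilon=1/m,\qquad t=1-\gamma,\qquad \nu=1-(1+2\ell)\varepsilon,\qquad \sigma=t\nu,\qquad w=\frac1{1+\ell+\sigma}.$$
Split $m^2$ indices into $m$ equal blocks. For each index $i$, create records $a_i,b_i,c_i$ of masses $w/m^2$, $\ell w/m^2$ and $\sigma w/m^2$. Omit $c_i$ if $\sigma=0$. Duplicates are drawn as follows.

- The duplicate of $c_i$ is $a_i$.
- The duplicate of $b_i$ is a uniform $a$-record in its block with probability $\varepsilon$. Otherwise it is a uniform $b$-record in its block.
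- The duplicate of $a_i$ is $c_i$ with probability $\sigma$, a uniform $b$-record in its block with probability $\ell\varepsilon$, and a uniform record among all $a$-records with probability $\varepsilon$. Otherwise it is $a_i$.

This defines a symmetric $P_1$. To check its gap, let $v$ take values $A_i,B_i,C_i$ on the three types. Write $\mathbb E$ for the average over $i$, and $\bar B_i$ for the average of $B$ over the block of $i$. The left side of (1), divided by $w$, equals
$$2\sigma\,\mathbb E[AC]+(\nu-\sigma)\mathbb E[A^2]+\ell\varepsilon\,\mathbb E[(A+\bar B)^2]+\varepsilon(\mathbb EA)^2+\ell(1-2\varepsilon)\mathbb E[\bar B^2].$$
We also have $(t/w)\sum\mu v^2\ge\sigma\mathbb E[A^2]+t\sigma\mathbb E[C^2]$. Adding this lower bound to the first two terms gives $\nu\,\mathbb E[(A+tC)^2]\ge0$. So $\gamma_1\ge\gamma$. When $\gamma=1$, the display is a positive combination of squares of nonnegative linear forms, so $P_1$ is a noisy-copy law.

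For the individual rules, let $c_i$ accept $a_i$, and let $b_i$ accept the $b$-records in its block. Let $a_i$ accept $a_i$, $c_i$ and the $b$-records in its block. These rules show that $\mathcal F$ contains
$$(\alpha,\beta)=\Big(\frac{\ell w}m+\frac{(1+\sigma)w}{m^2},\ \varepsilon\Big).$$

*Necessity.* Threshold a record-fair score, obtaining common rates $\alpha',\beta'$. Let $p$ be the average acceptance probability over all ordered $(a,a)$ pairs. Let $q$ and $r$ be the corresponding averages over same-block $(a,b)$ pairs and same-block $(b,b)$ pairs. Averaging the rates within each type gives
$$\alpha'\ge wp,\qquad \beta'\ge(1-\varepsilon)(1-r),\qquad \alpha'\ge\frac wm(\ell r+q).$$
If $c_i$ is present, its only duplicate is $a_i$, so that pair is rejected with probability exactly $\beta'$. The false negative rate of the $a$-records therefore satisfies
$$\beta'\ge\sigma\beta'+\varepsilon(1-p)+\ell\varepsilon(1-q). \tag{11}$$

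Suppose that $\alpha'\le K_0\alpha$ and $\beta'\le K_1\beta$. Then $p\to0$ and $r\to1$, while $1-\sigma\to\gamma$. Consequently,
$$K_0\ge1+q/\ell-o(1),\qquad \gamma K_1\ge1+\ell(1-q)-o(1).$$
Eliminating $q$ gives
$$\ell(K_0-1)+(\gamma K_1-1)/\ell\ge1 .$$
This holds for every $\ell>0$, so both $K_0-1$ and $\gamma K_1-1$ are positive. Minimizing over $\ell$ proves necessity.

Finally, use the construction with $\gamma=0$ and $\ell=1$. Then $1-\sigma=3\varepsilon$ and $w\ge\frac13$. So (11) gives $3\beta'\ge1-p\ge1-3\alpha'$. ∎

The last example also applies to linkage between two files with unrelated noise. Read $X$ and $X'$ as records of different files. If an asymmetric rule equalizes the rates within both files, averaging it with its transpose gives a symmetric rule with the same rates. Thus Theorem 1 has no extension to arbitrary pairs of sources.

### 6.2. All Thresholds

For $\gamma=1$, Theorem 3 allows $K_1$ to approach $1$ when $K_0$ is large. This fails when one score must serve many thresholds. The constant below also arises in online edge coloring with unknown maximum degree [10], and our example uses the same idea of forcing load onto a hub through neighbors of growing degree.

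**Theorem 4.** *Let $\gamma=1$. If $(K_0,K_1)$ is achievable at all thresholds, even just over noisy-copy models, then $K_1\ge e/(e-1)$.*

*Proof.* Suppose otherwise. Increasing $K_1$ if necessary, assume $1<K_1<e/(e-1)$. Since
$$\int_0^\infty\big(1-(K_1-1/u)_+\big)_+\,du=\ln\frac{K_1}{K_1-1}>1,$$
there are positive integers $T,D$ with
$$\sum_{d=1}^D\big(1-(K_1-T/d)_+\big)_+>T. \tag{12}$$
Choose $\varepsilon>0$ with $\max\{D,T\}\,\varepsilon\le\min\{\delta,\frac12\}$. Let $R$ be a large integer and put $N=R^{D+1}$.

The records are $(d,i)$ for $0\le d\le D$ and $1\le i\le N$. Type $0$ has total mass $w$, and type $d\ge1$ has total mass $w/d$, where $w$ is the normalizing constant. Mass is uniform within each type. For each $d\ge1$, partition the indices into $R^d$ equal blocks. Call $\{(0,i),(d,i')\}$ a *$d$-pair* if $i$ and $i'$ share a block of this partition.

For each $d$, the duplicate of a type-$0$ record is a uniform $d$-pair partner with probability $\varepsilon$. The duplicate of a type-$d$ record is a uniform $d$-pair partner with probability $d\varepsilon$. In all remaining cases the duplicate is identical to the record.

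The resulting $P_1$ is symmetric and diagonally dominant. It is therefore a mixture of products of uniform distributions on one or two records, and so a noisy-copy law. The rule that accepts identical pairs and $d$-pairs with $d>j$ shows that
$$(R^{-j-1},\,j\varepsilon)\in\mathcal F_\delta,\qquad j=1,\dots,D .$$

Let a record-fair score attain $(K_0R^{-d-1},K_1d\varepsilon)$ at threshold $\theta_d$, for each $d$. The $d$-pair partners of a type-$d$ record have $\mu$-mass $wR^{-d}$. Hence a uniform $d$-pair is accepted at $\theta_d$ with probability at most $K_0/(wR)$.

Break ties with an independent uniform variable. Let $E$ be the event that the score falls below the cut whose false negative rate is exactly $T\varepsilon$. Let $m_d$ be the probability of $E$ for a uniform $d$-pair. Averaging over type-$0$ records gives
$$\sum_dm_d\le T .$$
The events $E$ and $\{s<\theta_d\}$ are nested. For each record, the match probability of $\{s<\theta_d\}\setminus E$ is thus at most $(K_1d-T)_+\,\varepsilon$. Averaging over type-$d$ records gives
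$$d\varepsilon\Big(1-\frac{K_0}{wR}-m_d\Big)\le(K_1d-T)_+\,\varepsilon .$$
Since $m_d\ge0$, it follows that
$$m_d\ge\big(1-(K_1-T/d)_+\big)_+-\frac{K_0}{wR}.$$
Summing over $d$ contradicts (12) for large $R$. ∎

## 7. Related Work

### 7.1. Fairness in Record Matching

Shahbazi et al. [11] audit matchers using group definitions based on single records and on pairs. Moslemi and Milani [1, 12] study threshold-independent score bias and its repair for specified groups. Their formulation is our starting point. We replace the specified groups by all groups of records and determine the cost in accuracy.

### 7.2. Fairness in Classification and Ranking

The minimum-ROC benchmark is due to Hardt, Price and Srebro [2]. For disjoint groups, Blackwell's comparison theorem for binary experiments [13] realizes the whole minimum curve with one randomized score. Theorems 3 and 4 show that, for pairs, the benchmark cannot be met exactly and threshold independence has a cost. Vogel, Bellet and Clémençon [14] learn scores under ROC-based constraints for given groups.

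Subgroup fairness [15] and multicalibration [16] give approximate guarantees for classes of groups of bounded complexity. The closest notion to ours is the *average individual fairness* of Kearns, Roth and Sharifi-Malvajerdi [17]. It approximately equalizes each individual's error rates over a distribution of tasks, and competes with the best fair rule in a class. In our setting the other record plays the role of the task, but it must be protected too. We also compare with what each record could achieve alone, which bounds the cost of the fairness requirement itself.

### 7.3. Score Normalization and Graph Factors

Unequal per-person error rates are well known in biometrics [18], and cohort normalization is a standard response [19]. FairCal [20] and Adaptive Calibration [21] recalibrate similarities without demographic labels. Khazem [22] gives distribution-free false-accept bounds that remain valid under symmetric cohort normalization. We are not aware of an earlier result that exactly equalizes both error rates for every record while guaranteeing accuracy.

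Lemma 1 adapts stable allocation arguments [7, 8] to two resources that rank the pairs in opposite orders. Lemma 2 is related to theorems on regular spanning subgraphs of graphs with large minimum degree [23], with a spectral condition in place of a complete host graph.

## 8. Conclusion and Future Work

In symmetric models with a common marginal and a spectral gap, one score can give every record the same error rates at every threshold. Its accuracy is governed by the hardest records and by the gap, and the loss factor does not grow with the number of groups. In noisy-copy models, such a score can also be computed by simulation.

We have not determined the optimal factor for all thresholds. For noisy-copy models at vanishing error rates, it lies between $e/(e-1)$ and $2$. The constants in Section 5 are not optimized, and both algorithms depend on a model of the duplicates. Natural next questions are how to learn enough of that model from data, and how to keep a record-fair score close to a given score in the sense of [1].
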